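\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\de}{\partial}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Higher Order Generalization Bound\\ for Discretizations of Langevin Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Gazeau showed that stochastic gradient Langevin dynamics (SGLD) with step size $\eta$ is approximated to order $\eta^N$ by a signed measure from weak backward error analysis, and that this measure has expected generalization error $O(1/n)$ on $n$ samples. We give a short, self-contained proof of both statements, for the same measure and under the same assumptions on the loss. One Gaussian change of variables leads to regular solutions of the Poisson equation, and the generalization bound then follows by subtracting two linear identities. The proof uses no stochastic calculus, Poincar\'e inequality, elliptic regularity or energy estimates. It also improves the approximation order to $\eta^{N+1}$, and gives an $O(1/n)$ bound for every iterate of SGLD.
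\end{abstract}

\tableofcontents

\section{Introduction}

Consider a loss $f(x,z)$ with parameter $x\in\R^d$ and data point $z\in\mathcal Z$. Given a sample $\z=(z_1,\dots,z_n)\sim\mathcal D^n$, the population and empirical losses are
\[
F(x)=\E_{z\sim\mathcal D}f(x,z),\qquad F_\z(x)=\frac1n\sum_{i=1}^nf(x,z_i).
\]
The expected generalization error of a data dependent measure $\pi_\z$ is $\E[\pi_\z(F)-\pi_\z(F_\z)]$, where $\pi(\phi)=\int\phi\,d\pi$. For the Gibbs density $\rho_\z\propto e^{-\beta F_\z}$, which is invariant for the Langevin diffusion
\[
dX(t)=-\nabla F_\z(X(t))\,dt+\sqrt{2/\beta}\,dW(t),
\]
this error is $O(1/n)$ \citep{RRT}. Transferring the bound to a first order discretization with step size $\eta$ adds a bias $O(\eta)$.

\citet{LG} reduce the bias to $O(\eta^N)$ by comparing the algorithm with a corrected density
\[
\pi^N_\z=(1+\eta\mu_{1,\z}+\dots+\eta^N\mu_{N,\z})\,\rho_\z .
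\]
Their main theorem says that $\pi^N_\z$ still has generalization error $O(1/n)$. They prove it by comparing the functions $\mu_{j,\z}$ for two neighbouring datasets in weighted Sobolev norms. This takes energy estimates with three inductions: on $j$, on the number of derivatives, and on the degree of the weight.

Our contribution is a simpler proof, based on two observations. First, stability concerns integrals against $\mu_{j,\z}\rho_\z$, so every derivative can be placed on the test function. No derivative of a difference of densities has to be estimated, and one induction remains. Second, all the required analysis follows from a single estimate on the discrete algorithm, which we prove by shifting its Gaussian noise.

Section~\ref{sec:main} states the results, Section~\ref{sec:overview} outlines the argument, and Section~\ref{sec:discussion} compares the statements with the original ones. Sections~\ref{sec:backward}--\ref{sec:runtime} contain the proofs. The appendices deal with the largest allowed step size and with a counterexample; the proof of the generalization theorem uses neither.

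\subsection{Related Works}

Expansions of the invariant measure in the step size go back to \citet{TT}. The measure $\pi^N_\z$ comes from \citet{DF} and \citet{Kopec}. Poisson equations were used to analyze the bias by \citet{MST}, and for SGLD by \citet{VZT}. Working directly with the one-step Taylor operators follows \citet{AVZ} and \citet{LMS}. Our approximation argument is closest to the corrector method of the latter paper. Bounds on discrete Poisson equations that are uniform in the step size appear, for example, in \citet{FS} and in \citet{YWLK}, who also apply Harris' theorem to blocks of $\lceil1/\eta\rceil$ steps.

The noise shift is a discrete form of the coupling by change of measure of \citet{ATW}; see \citet{AC} for discrete time versions. Differentiating it gives formulas of the type introduced by \citet{Bismut}. Our contraction step is the proof of Harris' theorem by \citet{HM}. Comparing invariant measures through a Poisson equation is a classical device of Markov chain perturbation theory \citep{Schweitzer}, which we apply to each coefficient of the expansion.

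Later work bounds the generalization error of SGLD itself, uniformly in time. For smooth dissipative losses, \citet{FR} obtain $O(n^{-1}\eta^{-1/2}+\eta^{1/2})$ at fixed batch size, and \citet{FF} obtain $O(n^{-1/2})$. \citet{ZGRS} use the perturbation theory of \citet{RS} to treat Lipschitz surrogate losses under a two-point dissipativity condition. The telescoping sum in Section~\ref{sec:runtime} is the one from that theory. These results do not concern $\pi^N_\z$, and we know of no proof of its generalization bound besides the original. Table~\ref{tb:compare} compares that proof with ours.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|p{2.7cm}|p{6.6cm}|p{5.5cm}|}
\hline
Step & \citet{LG} & Present work\\ \hline
Approximation & Modified Kolmogorov equation, citing \citet{Kopec} & Proposition~\ref{prop:mix} and Taylor's formula\\ \hline
Poisson equation & \citet{PV} and elliptic regularity & Proposition~\ref{prop:mix} and the limit $\eta\to0$\\ \hline
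Stability & Poincar\'e inequality; zeroth order, weighted and higher order energy estimates & The identity \eqref{eq:subtract}\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs. Proposition~\ref{prop:mix} is proved in Section~\ref{sec:mix}.}
\label{tb:compare}
\end{table}

\section{Main Results}\label{sec:main}

Write $\|\phi\|_{r,\ell}=\max_{|\alpha|\le r}\sup_x|\de_\alpha\phi(x)|/(1+|x|^\ell)$, and let $C^r_\ell$ be the space of $\phi\in C^r(\R^d)$ for which this norm is finite. Fix $\beta>0$ and integers $N,\ell\ge1$, and put $s=6N+2$. The two assumptions of \citet{LG} are in force throughout.

\begin{assumption}[Regularity]
The functions $f(\cdot,z)$, $z\in\mathcal Z$, form a bounded subset of $C^s_\ell$, and their gradients are $M$-Lipschitz.
\end{assumption}

\begin{assumption}[Dissipativity]
For some $m>0$ and $b\ge0$, we have $\langle x,\nabla f(x,z)\rangle\ge m|x|^2-b$ for all $x,z$.
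\end{assumption}

Together they force $m\le M$. Let $\eta_0=2m/M^2$ if $m<M$. In the degenerate case $m=M$, fix any $\eta_0\in(0,2m/M^2)$. SGLD is the chain
\begin{equation}\label{eq:sgld}
X_{k+1}=X_k-\eta\nabla F_{\zeta_k}(X_k)+\sigma\xi_k,\qquad X_0=x,\qquad\sigma=\sqrt{2\eta/\beta}.
\end{equation}
Here $F_{\zeta_k}$ is the average loss over a minibatch of $n_b$ uniformly drawn indices, $\xi_k\sim\mathcal N(0,I_d)$, and all minibatches and noises are independent. Indices may be drawn with or without replacement.

Two datasets $\z,\bar\z$ are \emph{neighbours} if they differ in one coordinate. We usually drop the subscript $\z$, and put a bar on objects built from $\bar\z$. Constants never depend on $n,n_b,k,\eta$ or the data. We write
\[
u=O_r(\delta)\quad\text{if}\quad u\in C^r(\R^d)\text{ and }\|u\|_{r,q}\le C\delta\text{ for some constants }C,q.
\]
The constants in a conclusion may depend on those in the hypothesis.

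Let $L=-\langle\nabla F_\z,\nabla\rangle+\beta^{-1}\Delta$. Weak backward error analysis starts from the one-step expansion
\[
\E[\phi(X_1)\mid\z]=\phi(x)+\eta A_1\phi(x)+\eta^2A_2\phi(x)+\cdots
\]
of a discretization. We use only the following properties of it.

\begin{definition}[Admissible Discretization]\label{def:adm}
A discretization is \emph{admissible} if $A_1=L$ and, for $1\le j\le N+1$ and all neighbours $\z,\bar\z$,
\[
A_j=\sum_{1\le|\alpha|\le2j}a_{j,\alpha}\,\de_\alpha,\qquad
a_{j,\alpha}=O_{s-2j+|\alpha|}(1),\qquad
a_{j,\alpha}-\bar a_{j,\alpha}=O_0(1/n).
\]
\end{definition}

Lemma~\ref{lm:adm} verifies this for SGLD, implicit Euler and Runge--Kutta methods. Let
\[
A_j^*w=\rho^{-1}\sum_\alpha(-1)^{|\alpha|}\de_\alpha(a_{j,\alpha}w\rho)
\]
be the formal adjoint in $L^2(\rho)$, so that $L^*=L$. The modified stationary measure is $\pi^N_\z=\sum_{j=0}^N\eta^j\mu_j\rho$, where $\mu_0=1$ and
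\begin{equation}\label{eq:hier}
L\mu_j=-\sum_{l=1}^jA_{l+1}^*\mu_{j-l},\qquad\rho(\mu_j)=0,\qquad1\le j\le N.
\end{equation}
Lemma~\ref{lm:mu} shows that it is well defined, and Section~\ref{sec:same} checks that it is the measure of \citet{LG}. The next three statements correspond to their Theorem~2.3, Theorem~2.4 and Corollary~2.5.

\begin{theorem}[Approximation of SGLD]\label{thm:approx}
There are constants $C,\lambda,\ell'>0$ such that SGLD satisfies
\begin{equation}\label{eq:approx}
\big|\E[\phi(X_k)\mid\z]-\pi^N_\z(\phi)\big|\le C\big(e^{-\lambda k\eta}+\eta^{N+1}\big)(1+|x|)^{\ell'}\,\|\phi-\rho_\z(\phi)\|_{s,\ell}
\end{equation}
for all $\eta\in(0,\eta_0]$, $\z\in\mathcal Z^n$, $k\ge0$, $x\in\R^d$ and $\phi\in C^s_\ell$.
\end{theorem}

\begin{theorem}[Generalization Bound of $\pi^N_\z$]\label{thm:gen}
For every admissible discretization there is a constant $C$ such that, for all $n\ge1$ and $\eta\in(0,1)$,
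\[
\big|\E[\pi^N_\z(F)-\pi^N_\z(F_\z)]\big|\le\frac{C}{n(1-\eta)}.
\]
\end{theorem}

\begin{corollary}[Runtime Complexity]\label{cor:runtime}
Fix the initial point $x$.
\begin{enumerate}
\item[(a)] Suppose an admissible discretization satisfies \eqref{eq:approx}, possibly with $\eta^N$ in place of $\eta^{N+1}$. There is $C$ such that $|\E[F(X_k)-F_\z(X_k)]|\le\epsilon$ whenever
\[
0<\epsilon\le\tfrac12,\qquad 0<\eta\le\min\{\eta_0,\epsilon^{1/N}/C\},\qquad n\ge C/\epsilon,\qquad k\ge C\eta^{-1}\log(1/\epsilon).
\]
With the largest such $\eta$, this takes $O(\epsilon^{-1/N}\log(1/\epsilon))$ steps.
\item[(b)] For SGLD there is $C$ such that $|\E[F(X_k)-F_\z(X_k)]|\le C/n$ for all $k\ge0$ and $\eta\in(0,\eta_0]$.
\end{enumerate}
\end{corollary}

\section{Proof Overview}\label{sec:overview}

\subsection{Construction of \texorpdfstring{$\pi^N_\z$}{the Modified Measure}}

Let $P$ be the transition operator of SGLD. Moving the initial point by $h$ can be undone within $\lceil1/\eta\rceil$ steps by shifting the noise, at the price of an explicit likelihood ratio. This ratio is smooth in $h$, so the chain smooths test functions. Its logarithm has bounded first absolute moment for bounded $h$, so the chain mixes. Hence $P^k\phi$ converges to a constant together with its derivatives. Summing over $k$ solves the Poisson equation for $(P-I)/\eta$, and letting $\eta\to0$ solves it for $L$. This produces the functions $\mu_j$.

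\subsection{Generalization Bound}

Consider the first correction $\nu_1=\mu_1\rho$. It has mass zero, and the weak form of its equation is $\nu_1(Lu)+\rho(A_2u)=0$. Given $\phi$, solve $Lu=\phi-\rho(\phi)$ and insert this same $u$ into the equations of both datasets. Subtracting gives
\[
(\nu_1-\bar\nu_1)(\phi)=-(\rho-\bar\rho)(A_2u)-\bar\rho\big((A_2-\bar A_2)u\big)-\bar\nu_1\big((L-\bar L)u\big).
\]
Each term on the right contains a difference of size $1/n$. The higher corrections follow in the same way.

\section{Discussion}\label{sec:discussion}

\noindent\textbf{On the Class of Discretizations.}
\citet{LG} state their generalization theorem for any discretization with a modified measure of this type. They name implicit Euler and Runge--Kutta methods as examples, and estimate the dependence of the operators on the data for SGLD. Definition~\ref{def:adm} makes this requirement explicit and covers all of these methods. Some such requirement is necessary, as Appendix~\ref{app:example} shows.

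\medskip\noindent\textbf{On the Step Size.}
The original approximation theorem is stated with one constant for all $\eta<2m/M^2$. We prove this whenever $m<M$. When $m=M$, the loss is a pure quadratic and that statement is false, so the constant must depend on the distance to the endpoint (Appendix~\ref{app:step}). The original runtime corollary allows arbitrarily small $\eta$ without increasing $k$, although its proof uses $k\gtrsim\eta^{-1}\log(1/\epsilon)$. Part (a) of Corollary~\ref{cor:runtime} keeps that condition, and part (b) removes it for SGLD.

\medskip\noindent\textbf{On Smoothness and Constants.}
The proof of Corollary~\ref{cor:runtime}(b) uses only two derivatives of $f$. Higher smoothness is thus needed for our construction of $\pi^N_\z$, but not for SGLD to generalize at rate $1/n$. As in the original work, we do not track the dependence on $d$ and $\beta$.

\section{Weak Backward Error Analysis: Proof of Theorem~\ref{thm:approx}}\label{sec:backward}

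The assumptions give $|\nabla f(x,z)|\le M|x|+C$. Integrating along rays also gives
\begin{equation}\label{eq:quad}
\tfrac m4|x|^2-C\le f(x,z)\le C(1+|x|^2).
\end{equation}
Hence $\rho(x)\le Ce^{-\beta m|x|^2/4}$. In particular $|\rho(u)|\le C\delta$ when $u=O_0(\delta)$, and the integrations by parts below have no boundary terms.

Throughout, $P$ is the transition operator of SGLD for a fixed dataset and $0<\eta\le\eta_0$. Our main estimate is the following. It is proved in Section~\ref{sec:mix}, independently of the lemmas below.

\begin{proposition}[Mixing with Derivatives]\label{prop:mix}
Let $0\le r\le s-1$ and $\phi=O_r(1)$. There are a constant $\lambda>0$ and a number $c_\eta=c_\eta(\phi,\z)$, with $|c_\eta|\le C$, such that
\[
P^k\phi-c_\eta=O_r(e^{-\lambda k\eta}),\qquad k\ge0.
\]
\end{proposition}

\begin{lemma}[One-Step Expansion]\label{lm:taylor}
For $v\in\R^d$ let $H_v=-\langle v,\nabla\rangle+\beta^{-1}\Delta$. If $u=O_{2J+2}(1)$, then
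\[
Pu=u+\sum_{j=1}^J\eta^jA_ju+O_0(\eta^{J+1}),\qquad
A_ju(x)=\frac1{j!}\,\E_\zeta\Big[H_v^ju(x)\big|_{v=\nabla F_\zeta(x)}\Big].
\]
\end{lemma}

\begin{proof}
Fix $x$ and $v$. By Gaussian integration by parts, the $j$th derivative of $t\mapsto\E\,u(x-tv+\sqrt{2t/\beta}\,\xi)$ is $\E\,(H_v^ju)(x-tv+\sqrt{2t/\beta}\,\xi)$. Apply Taylor's formula on $[0,\eta]$ and average over $v=\nabla F_\zeta(x)$, using $|v|\le M|x|+C$ for the remainder.
\end{proof}

\begin{lemma}[Admissibility]\label{lm:adm}
Suppose $A_1=L$ and each $a_{j,\alpha}$ is the minibatch expectation of a fixed polynomial in the derivatives of $F_\zeta$ of order at most $2j-|\alpha|$. Then the discretization is admissible. This applies to SGLD and to consistent Runge--Kutta methods, including implicit Euler.
\end{lemma}

\begin{proof}
The bound on $a_{j,\alpha}$ follows from $F_\zeta=O_s(1)$. Draw the same indices for $\z$ and $\bar\z$, and let $w$ be the fraction of the minibatch occupied by the differing index. Then
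\begin{equation}\label{eq:batch}
F_\zeta-\bar F_\zeta=O_s(w),\qquad\E w=1/n.
\end{equation}
The polynomial therefore changes by $O_0(w)$, and its expectation by $O_0(1/n)$.

For SGLD, Lemma~\ref{lm:taylor} shows that the polynomial involves only $\nabla F_\zeta$, and is constant when $|\alpha|=2j$. In a Runge--Kutta method, the stages and the output have the form $U_i=x-\eta\sum_lb_{il}\nabla F_\zeta(U_l)+e_i\sigma\xi$ with fixed numbers $b_{il},e_i$. After substituting $U_i=x+\sqrt\eta\,y_i$, the step size enters only through the functions $F_\zeta(x+\sqrt\eta\,\cdot)$ and $\phi(x+\sqrt\eta\,\cdot)$. Each derivative thus carries a factor $\sqrt\eta$, and a term of order $\eta^j$ has $2j$ derivatives in total, of which $|\alpha|$ fall on $\phi$.
\end{proof}

\begin{lemma}[Poisson Equations]\label{lm:poisson}
Let $4\le r\le s-1$ and $\phi=O_r(1)$. There are $u_\eta=O_r(1)$ and $u=O_{r-1}(1)$ such that
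\[
\eta^{-1}(P-I)u_\eta=\phi-c_\eta,\qquad Lu=\phi-\rho(\phi),\qquad\rho(u)=0.
\]
The function $u$ is unique in $\bigcup_qC^2_q$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:mix}, $u_\eta=\eta\sum_{k\ge0}(c_\eta-P^k\phi)$ is $O_r(1)$. It solves the first equation by telescoping. Lemma~\ref{lm:taylor} with $J=1$ then gives $Lu_\eta=\phi-c_\eta+O_0(\eta)$. By the Arzel\`a--Ascoli theorem, along a sequence $\eta\to0$ we have $c_\eta\to c$ and $u_\eta-\rho(u_\eta)\to u$ in $C^{r-1}_{\rm loc}$. The limit satisfies $u=O_{r-1}(1)$, $\rho(u)=0$ and $Lu=\phi-c$. Since $\rho(Lu)=0$, we get $c=\rho(\phi)$.

The difference $w$ of two solutions satisfies $\rho(|\nabla w|^2)=-\beta\rho(wLw)=0$ and $\rho(w)=0$, so it vanishes.
\end{proof}

By uniqueness, $u_\eta-\rho(u_\eta)$ converges along every sequence $\eta\to0$. Hence this construction preserves measurability in $\z$.

\begin{lemma}[Construction of $\pi^N_\z$]\label{lm:mu}
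For an admissible discretization, \eqref{eq:hier} has a unique solution with $\mu_j=O_{s-5j}(1)$. The signed measures $\nu_j=\mu_j\rho$, $0\le j\le N$, have bounded absolute moments of each order, and
\begin{equation}\label{eq:weak}
\sum_{l=0}^j\nu_{j-l}(A_{l+1}u)=0\qquad\text{whenever }u=O_{2j+2}(1).
\end{equation}
\end{lemma}

\begin{proof}
We have $\rho^{-1}\de_\alpha\rho=O_{s-|\alpha|}(1)$. So the Leibniz rule gives, for $j\le N+1$ and $2j\le r\le s$,
\begin{equation}\label{eq:order}
w=O_r(1)\quad\Longrightarrow\quad A_jw=O_{r-2j}(1)\ \text{ and }\ A_j^*w=O_{r-2j}(1).
\end{equation}
Suppose $\mu_0,\dots,\mu_{j-1}$ have been constructed. Since $2l+2\le5l-1$ for $l\ge1$, the right side of the equation for $\mu_j$ is $O_{s-5j+1}(1)$. Its $\rho$-mean is zero, because $A_{l+1}1=0$. As $4\le s-5j+1\le s-1$, Lemma~\ref{lm:poisson} provides $\mu_j$. Multiplying the equation by $u\rho$ and integrating by parts gives \eqref{eq:weak}; for $j=0$ this reads $\rho(Lu)=0$.
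\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Since $\pi^N$ has mass one, we may replace $\phi$ by $\phi-\rho(\phi)$, and then rescale so that $\|\phi\|_{s,\ell}\le1$. Apply Lemma~\ref{lm:poisson} with $r=2N+4\le s-1$, and Lemma~\ref{lm:taylor} with $J=N+1$:
\[
\phi-c_\eta=\sum_{l=0}^N\eta^lA_{l+1}u_\eta+O_0(\eta^{N+1}).
\]
Integrating against $\pi^N=\sum_i\eta^i\nu_i$ gives
\[
\pi^N(\phi)-c_\eta=\sum_{i,l=0}^N\eta^{i+l}\,\nu_i(A_{l+1}u_\eta)+O(\eta^{N+1}).
\]
For each $j\le N$, the terms with $i+l=j$ cancel by \eqref{eq:weak}. The remaining terms are $O(\eta^{N+1})$. Finally, $P^k\phi-c_\eta=O_0(e^{-\lambda k\eta})$ by Proposition~\ref{prop:mix}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mix}}\label{sec:mix}

\noindent\textbf{Step 1. Moments.}
For some $\kappa\in(0,1/\eta_0)$ and all $x,z$,
\begin{equation}\label{eq:drift}
2\langle x,\nabla f(x,z)\rangle-\eta_0|\nabla f(x,z)|^2\ge\kappa|x|^2-C.
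\end{equation}
For $\eta_0<2m/M^2$ this follows from dissipativity and $|\nabla f|\le M|x|+C$. The endpoint is Lemma~\ref{lm:endpoint}. By concavity in the gradient, \eqref{eq:drift} also holds for $F_\zeta$. So $y=x-\eta\nabla F_\zeta(x)$ satisfies $|y|^2\le(1-\kappa\eta)|x|^2+C\eta$.

Let $V(x)=|x|^{2p}$ for an integer $p\ge1$. In the expansion of $V(y+\sigma\xi)$, the terms odd in $\xi$ have mean zero. Hence $\E_\xi V(y+\sigma\xi)\le V(y)+C\eta(1+|y|^{2p-2})$, and
\[
PV\le(1-\kappa\eta)V+C\eta(1+|x|^{2p-2})\le(1-\kappa\eta/2)V+C\eta.
\]
Iterating,
\begin{equation}\label{eq:moments}
P^kV\le e^{-\kappa k\eta/2}V+C.
\end{equation}

\medskip\noindent\textbf{Step 2. Shifting the Noise.}
Let $K=\lceil1/\eta\rceil$, so that $1\le K\eta\le1+\eta_0$. Run the chain $X_j$ from $x$. For $h\in\R^d$ and $j\le K$, put $Y_j=X_j+(1-j/K)h$. Then $Y_0=x+h$, $Y_K=X_K$, and
\[
Y_{j+1}=Y_j-\eta\nabla F_{\zeta_j}(Y_j)+\sigma(\xi_j-\theta_j),\qquad
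\theta_j=\frac1\sigma\Big(\frac hK+\eta\nabla F_{\zeta_j}(X_j)-\eta\nabla F_{\zeta_j}(Y_j)\Big).
\]
The Lipschitz bound gives $|\theta_j|\le C\sqrt\eta\,|h|$. Given the minibatches, $\theta_j$ depends only on $\xi_0,\dots,\xi_{j-1}$. So $(\xi_j)\mapsto(\xi_j-\theta_j)$ is a triangular bijection with Jacobian one. Changing variables in the Gaussian integral gives, for $0\le k\le K$,
\begin{equation}\label{eq:shift}
P^k\phi(x+h)=\E\Big[\phi\big(X_k+(1-\tfrac kK)h\big)\,e^{S_k(h)}\Big],\qquad
S_k(h)=\sum_{j<k}\Big(\langle\theta_j,\xi_j\rangle-\tfrac12|\theta_j|^2\Big).
\end{equation}

\medskip\noindent\textbf{Step 3. Smoothing.}
We differentiate \eqref{eq:shift} in $h$, on which $X_j$ does not depend. For $|h|\le1$ and $|\alpha|\le r$,
\[
|\de_\alpha\theta_j|\le C\sqrt\eta\,(1+|X_j|)^\ell.
\]
For fixed $x$ and $\eta$, the derivatives of the integrand are therefore dominated by $C'\exp(C'\sum_{j<K}|\xi_j|)$ for some finite $C'$. This justifies differentiating under the expectation.

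The variables $d_j=\langle\de_\alpha\theta_j,\xi_j\rangle$ are martingale differences. Burkholder's inequality \citep{Burkholder}, combined with Minkowski's, states that $\|\sum_jd_j\|_{L^p}^2\le C_p\sum_j\|d_j\|_{L^p}^2$ for $p\ge2$. Use this for the first part of $S_k$, and the triangle inequality for the second. By \eqref{eq:moments} and $K\eta\le C$,
\[
\|\de_\alpha S_k(0)\|_{L^p}\le C(1+|x|)^{2\ell}.
\]
Since $S_k(0)=0$, each derivative of $e^{S_k}$ at $h=0$ is a polynomial in these variables. The Leibniz rule, H\"older's inequality and \eqref{eq:moments} now give
\begin{align}
\psi=O_r(\delta)&\quad\Longrightarrow\quad P^k\psi=O_r(\delta)\quad\text{for }k\le K,\label{eq:keep}\\
\psi=O_0(\delta)&\quad\Longrightarrow\quad P^K\psi=O_r(\delta).\label{eq:gain}
\end{align}
For the second line, note that no derivative falls on the test function when $k=K$.

\medskip\noindent\textbf{Step 4. Contraction.}
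Let $y=x+h$. By \eqref{eq:shift}, both $P^K(x,\cdot)$ and $P^K(y,\cdot)$ dominate the measure $\E[\mathbf 1\{X_K\in\cdot\}\,e^{-|S_K(h)|}]$. Since $\sum_j|\theta_j|^2\le C|h|^2$, we have $\E|S_K(h)|\le C(|h|+|h|^2)$. By Jensen's inequality, this measure has mass at least $a=e^{-C(|h|+|h|^2)}$. The two laws can thus be coupled to agree with probability at least $a$.

Choose the exponent in $V$ so that $|\phi|\le C(1+V)$. By \eqref{eq:moments}, $P^KV\le\gamma V+B$ with $\gamma=e^{-\kappa/2}<1$ and a constant $B$. Write $W=V(x)+V(y)$. Since $a$ is bounded below when $W$ is bounded, there is a constant $R>1$ such that
\[
aR+\tfrac{1-\gamma}2W\ge2B+1\qquad\text{for all }x,y.
\]
Define $[\psi]=\sup_{x,y}|\psi(x)-\psi(y)|/(R+W)$. The coupling gives
\[
|P^K\psi(x)-P^K\psi(y)|\le[\psi]\big((1-a)R+\gamma W+2B\big)\le[\psi]\big(R-1+\tfrac{1+\gamma}2W\big).
\]
So $P^K$ contracts $[\,\cdot\,]$ by the factor $\max\{1-1/R,(1+\gamma)/2\}<1$. Also $[P^j\phi]\le C$ for all $j$, by \eqref{eq:moments}. Hence $[P^k\phi]\le Ce^{-\lambda k\eta}$ for a constant $\lambda>0$, and for all $i\ge0$,
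\[
|P^k\phi(x)-P^{k+i}\phi(0)|\le[P^k\phi]\big(R+V(x)+P^iV(0)\big)\le Ce^{-\lambda k\eta}(1+V(x)).
\]
Taking $x=0$ shows that $P^k\phi(0)$ has a limit $c_\eta$, with $|c_\eta|\le C$. Letting $i\to\infty$ gives $P^k\phi-c_\eta=O_0(e^{-\lambda k\eta})$.

It remains to pass from $O_0$ to $O_r$. For $k\ge K$, apply \eqref{eq:gain} to $P^{k-K}\phi-c_\eta$. For $k<K$, apply \eqref{eq:keep} to $\phi-c_\eta$. Both cases lose only a constant factor, since $K\eta\le1+\eta_0$. \qed

\subsection{Agreement with the Original Construction}\label{sec:same}

Put $\mathcal A=\sum_{l\ge0}\eta^lA_{l+1}$ and $\mu=\sum_{j\le N}\eta^j\mu_j$. \citet{LG} define a formal series $\mathcal L=L+\eta L_1+\cdots$ by $e^{\eta\mathcal L}=I+\eta\mathcal A$. Their centred corrections are determined by $\mathcal L^*\mu=0$ modulo $\eta^{N+1}$.\footnote{We take the $A_j$ to be the Taylor coefficients, as in their Proposition~5.4. Their explicit formulas omit the factor $1/j!$. Admissibility, and hence Theorem~\ref{thm:gen}, holds with either normalization.} Our recursion \eqref{eq:hier} says that $\mathcal A^*\mu=0$ modulo $\eta^{N+1}$. The two conditions are equivalent, because
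\[
\mathcal L^*=\eta^{-1}\log(I+\eta\mathcal A^*)=\big(I-\tfrac\eta2\mathcal A^*+\cdots\big)\mathcal A^*
\]
and the first factor is an invertible formal series. All terms are defined by \eqref{eq:order}, since up to order $\eta^N$ the function $\mu_i$ is differentiated at most $2(N-i)+2\le s-5i$ times.

\section{Uniform Stability: Proof of Theorem~\ref{thm:gen}}\label{sec:stability}

Fix an admissible discretization and neighbours $\z,\bar\z$. Put $\tau_j=\nu_j-\bar\nu_j$, which has total mass zero.

\begin{lemma}[Stability of Each Coefficient]\label{lm:stable}
If $0\le j\le N$ and $\phi=O_{5j}(1)$, then $|\tau_j(\phi)|\le C/n$.
\end{lemma}

\begin{proof}
For $j=0$, let $\rho_t$ be the Gibbs density of $(1-t)F_{\bar\z}+tF_\z$, $t\in[0,1]$. Its moments are bounded by \eqref{eq:quad}. Since $F_\z-F_{\bar\z}=O_0(1/n)$,
\[
\tau_0(\phi)=-\beta\int_0^1\operatorname{Cov}_{\rho_t}(\phi,F_\z-F_{\bar\z})\,dt=O(1/n).
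\]

Now let $j\ge1$, and assume the claim for smaller indices. As $4\le5j\le s-1$, Lemma~\ref{lm:poisson} gives $u=O_{5j-1}(1)$ with $Lu=\phi-\rho(\phi)$. In particular $\tau_j(A_1u)=\tau_j(\phi)$. Since $5j-1\ge2j+2$, we may use this $u$ in \eqref{eq:weak} for both datasets. Subtracting,
\begin{equation}\label{eq:subtract}
\tau_j(\phi)=-\sum_{l=1}^j\tau_{j-l}(A_{l+1}u)-\sum_{l=0}^j\bar\nu_{j-l}\big((A_{l+1}-\bar A_{l+1})u\big).
\end{equation}
For $l\ge1$ we have $A_{l+1}u=O_{5(j-l)}(1)$, by \eqref{eq:order} and $2l+3\le5l$. So the first sum is $O(1/n)$ by induction. The second sum is $O(1/n)$ because $(A_{l+1}-\bar A_{l+1})u=O_0(1/n)$ and $\bar\nu_{j-l}$ has bounded absolute moments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Applying the lemma to $\phi=f(\cdot,z)$ gives uniform stability:
\begin{equation}\label{eq:us}
\sup_{z\in\mathcal Z}\big|\pi^N_\z(f(\cdot,z))-\pi^N_{\bar\z}(f(\cdot,z))\big|\le\frac Cn\sum_{j=0}^N\eta^j\le\frac C{n(1-\eta)}.
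\end{equation}
We finish with the exchange argument of \citet{BE}, which does not need positivity of the measures. Draw $z'\sim\mathcal D$ independently, and let $\z^i$ be $\z$ with $z_i$ replaced by $z'$. The pairs $(\z,z_i)$ and $(\z^i,z')$ have the same law, so
\begin{equation}\label{eq:exchange}
\E[\pi^N_\z(F)-\pi^N_\z(F_\z)]=\frac1n\sum_{i=1}^n\E\big[\pi^N_\z(f(\cdot,z'))-\pi^N_{\z^i}(f(\cdot,z'))\big].
\end{equation}
Each expectation on the right is bounded by \eqref{eq:us}.
\end{proof}

\section{Runtime Complexity: Proof of Corollary~\ref{cor:runtime}}\label{sec:runtime}

\begin{proof}
(a) Apply \eqref{eq:approx} to $F$ and $F_\z$, which are bounded in $C^s_\ell$, and use Theorem~\ref{thm:gen}. For $\eta\le\min\{\eta_0,1/2\}$ this gives
\[
|\E[F(X_k)-F_\z(X_k)]|\le C_0\big(e^{-\lambda k\eta}+\eta^N+1/n\big).
\]
Each of the three contributions is at most $\epsilon/3$ when the constant in the statement is large enough.

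(b) Let $\phi=f(\cdot,z)$. If $\psi=O_1(\delta)$, then \eqref{eq:batch} and the mean value theorem give $(P-\bar P)\psi=O_0(\eta\delta/n)$. Since $P-\bar P$ annihilates constants, Proposition~\ref{prop:mix} with $r=1$ and \eqref{eq:moments} yield
\[
P^k\phi-\bar P^k\phi=\sum_{j<k}\bar P^{k-1-j}(P-\bar P)(P^j\phi-c_\eta)
=O_0\Big(\frac\eta n\sum_{j\ge0}e^{-\lambda j\eta}\Big)=O_0(1/n).
\]
Now use \eqref{eq:exchange} with the law of $X_k$ given $\z$ in place of $\pi^N_\z$.
\end{proof}

\appendix

\section{Step Size Results}\label{app:step}

\begin{lemma}[Drift at the Endpoint]\label{lm:endpoint}
If $m<M$, then \eqref{eq:drift} holds with $\eta_0=2m/M^2$.
\end{lemma}

\begin{proof}
Otherwise, for every large integer $i$, the inequality with $\kappa=1/i$ and $C=i$ fails at some $(x_i,z_i)$. Then $R_i=|x_i|\to\infty$. The functions $g_i(y)=R_i^{-2}f(R_iy,z_i)$ have $M$-Lipschitz gradients, and $g_i(0),\nabla g_i(0)\to0$. Along a subsequence, $g_i\to g$ in $C^1_{\rm loc}$ and $x_i/R_i\to e$ with $|e|=1$. The limit satisfies $\langle y,\nabla g(y)\rangle\ge m|y|^2$, and hence $g(y)\ge m|y|^2/2$. Moreover,
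\[
2m\le2\langle e,\nabla g(e)\rangle\le\eta_0|\nabla g(e)|^2\le2m.
\]
So $\langle e,\nabla g(e)\rangle=m$ and $|\nabla g(e)|=M$. Equality in the Lipschitz bound between $0$ and $e$ forces $\nabla g(te)=t\nabla g(e)$ for $t\in[0,1]$, whence $g(e)=m/2$. Thus $e$ minimizes $g-m|\cdot|^2/2$. This gives $\nabla g(e)=me$ and $M=m$, a contradiction.
\end{proof}

Now suppose $m=M$. For a unit vector $e$, the function $t\mapsto\langle e,\nabla f(te,z)\rangle-Mt$ is nonincreasing on $\R$ and at least $-b/t$ for $t>0$. It is therefore nonnegative, and replacing $(e,t)$ by $(-e,-t)$ shows that it vanishes. So $f(x,z)=M|x|^2/2+f(0,z)$. Starting SGLD from $X_0=0$, we get
\[
\lim_{k\to\infty}\E|X_k|^2=\frac{2d}{\beta M(2-\eta M)},
\]
which diverges as $\eta\uparrow2/M$. No number stays within a bounded distance of both this limit and $|X_0|^2=0$. Hence no choice of $\pi^N_\z$ satisfies \eqref{eq:approx}, even with $\eta^N$, with one constant for all $\eta<2m/M^2$. In this case the iterates do not depend on the data, so their expected generalization error is zero at every step size.

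\section{A Discretization That Is Not Admissible}\label{app:example}

Let $d=1$, let $z$ be uniform on $\{-1,1\}$, and let $f(x,z)=(x-z)^2/2$. Write $\omega=\frac1n\sum_iz_i$, so that $F(x)-F_\z(x)=\omega x$. For $\eta\in(0,1)$, consider
\[
X_{k+1}=X_k-\eta\nabla F_\z(X_k)+\eta^2\operatorname{sgn}\omega+\sigma\xi_k.
\]
This is a first order discretization of the Langevin diffusion. Its invariant law is Gaussian, with mean $\omega+\eta\operatorname{sgn}\omega$ and variance $2/(\beta(2-\eta))$. The measure $\pi^N_\z$ is the Taylor polynomial of this density in $\eta$. It satisfies \eqref{eq:approx} and has the same mean, so
\[
\E[\pi^N_\z(F)-\pi^N_\z(F_\z)]=\frac1n+\eta\,\E|\omega|.
\]
For fixed $\eta$ this is of order $n^{-1/2}$. The condition on $a_{j,\alpha}-\bar a_{j,\alpha}$ therefore cannot be dropped from Definition~\ref{def:adm}.

\end{document}
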